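\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{exm}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{How many moments determine a determinantal point process?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract}: The moments of a Determinantal Point Process (DPP) on $d$ items are the principal minors of its real symmetric kernel. Order 3 identifies the distribution when a row of the kernel has no zero, while order $d$ can be necessary in general. We prove that order $\sqrt{d\ln(1/\epsilon)}$ determines every such DPP up to $\epsilon$ in total variation, and that this order is optimal up to a constant factor for $2^{-d}\le\epsilon\le1/4$. The reconstruction is explicit. It rests on an approximate Markov property that needs no condition on the eigenvalues of the kernel or on the size of its entries. We also show that, for fixed $\epsilon$, the precision required on the moments is $d^{-\Theta(\sqrt d)}$.

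\section{Introduction}

A Determinantal Point Process (DPP) describes $d$ negatively dependent binary variables by a single symmetric matrix $K$, whose principal minors are the cross moments of the variables. Its likelihood can be nearly flat and is hard to maximize \citep{brunel2017,grigorescu2022}, which makes moment methods attractive. Their first requirement is to know which moments to use.

Two answers are available. \citet{gl2025} show that, if one variable is correlated with all the others, the moments of order at most 3 give the kernel in closed form, up to changes of sign that do not affect the distribution. \citet{urschel2017} show that the order needed for exact identification is in general the cycle sparsity of the graph of $K$. As Gouri\'eroux and Lu point out, this order depends on the unknown kernel. It can be as large as $d$, so exact identification yields no useful order that is valid for the whole model.

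However, distributions that are very close in total variation cannot be told apart in a sample of moderate size. We therefore study
\begin{equation}\label{delta}
\delta(d,k)=\sup\big\{\TV(P_K,P_{\tilde K}):\ \det K_s=\det\tilde K_s\ \text{ whenever } |s|\le k\big\},
\end{equation}
the largest distance between two DPPs with the same moments up to order $k$. Our main result is that, for a universal constant $c>0$ and all $3\le k<d$,
\[
\tfrac12\,e^{-16k^2/d}\ \le\ \delta(d,k)\ \le\ 64\,e^{-ck^2/d}.
\]
The threshold is thus $\sqrt d$. We also show that $i)$ the upper bound is achieved by a product of ratios of determinants computed from $O(d^3)$ moments; $ii)$ every DPP is approximately Markov with respect to the graph of its covariances, with an error exponentially small in a resistance of that graph; $iii)$ moments known to within $d^{-C\sqrt d}$ are enough for a fixed accuracy, whereas moments of all orders known to within $d^{-c'\sqrt d}$ are not.

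Section 2 presents the model and the Markov property. Section 3 proves the main result, and Section 4 specializes the method to constrained models. Section 5 deals with estimated moments. Earlier work is discussed in Section 6, and Section 7 contains final comments. The longer proofs are gathered in the Appendices.

\section{The DPP model}

\subsection{Definitions}

A \emph{kernel} is a real symmetric $d\times d$ matrix $K$ with eigenvalues in $[0,1]$. It is \emph{regular} if they lie in $(0,1)$. Let $V=\{1,\dots,d\}$. The binary vector $X=(X_i)_{i\in V}$ has the DPP distribution $P_K$ if
\[
\E\prod_{i\in s}X_i=\det K_s,\qquad s\subseteq V.
\]
This is a moment of \emph{order} $|s|$. We write $K_{A,B}$ for the block with rows $A$ and columns $B$, and $K_A=K_{A,A}$. With $J_x=\diag(1-x_i)$ and $|x|=\sum_ix_i$, the elementary probabilities are \citep{kulesza2012}:
\begin{equation}\label{pmf}
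p_K(x)=(-1)^{d-|x|}\det(K-J_x).
\end{equation}
They are positive if $K$ is regular. They do not change when $K$ is replaced by a \emph{$D$-similar} kernel $DKD$, where $D$ is diagonal with entries $\pm1$.

The subvector $X_B$ is a DPP with kernel $K_B$, and $X_A$, $X_C$ are independent if $A$, $C$ are disjoint and $K_{A,C}=0$. If $K$ is regular, Schur's formula applied to \eqref{pmf} shows that, given $X_B$, the other variables form a DPP with kernel
\begin{equation}\label{schur}
K^B=K_{V\setminus B}-K_{V\setminus B,B}\,(K_B-J_{X_B})^{-1}K_{B,V\setminus B}.
\end{equation}
This kernel can be computed by conditioning on one variable at a time, and each step preserves regularity.

Any kernel is a limit of the regular kernels $(1-t)K+tI/2$. Their moments of order at most $k$ are functions of those of $K$. Hence the supremum \eqref{delta} is unchanged if it is restricted to regular kernels.

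The \emph{graph of $K$} joins $i\ne j$ when $K_{ij}\neq0$. It is determined by the moments of order at most 2, since $\mathrm{Cov}(X_i,X_j)=-K_{ij}^2$. We denote by $\TV$ half the $\ell^1$ distance, and by $\|\cdot\|_1$ and $\|\cdot\|_2$ the trace and Frobenius norms of a matrix.

\subsection{An approximate Markov property}

A zero block $K_{A,C}$ gives marginal independence, but \eqref{schur} shows that conditioning on the variables between $A$ and $C$ can create dependence. For disjoint sets $A,B,C$, we measure it by
\[
\beta(A,C\mid B)=\E\,\TV\big(\mathrm{law}(X_A\mid X_B,X_C),\ \mathrm{law}(X_A\mid X_B)\big).
\]
Equivalently, $\beta$ is the expected distance between the joint law of $(X_A,X_C)$ given $X_B$ and the product of its two marginals.

\begin{prop}\label{markov}
Let $K$ be a regular kernel. Let $A=B_0,B_1,\dots,B_r,B_{r+1}=C$ be disjoint subsets of $V$, called layers, such that $K_{B_a,B_b}=0$ whenever $|a-b|\ge2$. Put $B=B_1\cup\dots\cup B_r$. Then
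\[
\beta(A,C\mid B)\le16\cdot2^{-R/1602},\qquad\text{where } R=\sum_{t=1}^r\frac1{|B_t|}\ \ge\ \frac{r^2}{|B|}.
\]
\end{prop}
\begin{proof}
See Appendix A.
\end{proof}

The number $R$ is the resistance of $r$ groups of unit resistors in series, the $t$-th group having $|B_t|$ resistors in parallel. If one of these layers is empty, then $R=\infty$ and $\beta=0$. The bound involves neither the sizes of $A$ and $C$ nor the spectrum of $K$. The numerical constants, here and below, are not optimized.

\section{Approximate identification in the unconstrained DPP model}

\begin{prop}[Main result]\label{main}
There is a universal constant $c>0$ such that, for $3\le k<d$,
\[
\tfrac12\,e^{-16k^2/d}\le\delta(d,k)\le64\,e^{-ck^2/d}.
\]
Moreover, $\delta(d,k)\to1$ when $k/\sqrt d\to0$.
\end{prop}

Since $\delta(d,d)=0$, we deduce:

\begin{coro}
For $d\ge3$ and $0<\epsilon\le1/4$, the smallest $k\geq 3$ such that $\delta(d,k)\le\epsilon$ lies between two universal positive multiples of $\min\{d,\sqrt{d\ln(1/\epsilon)}\}$.
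\end{coro}

We first construct the approximation, then the pairs of kernels that give the lower bound.

\subsection{Reconstruction from the moments}

Fix $k\ge3$ and put $r=\lfloor(k-1)/2\rfloor$, so that $r\ge k/4$. The first step is local. It is a constructive form of a special case of Proposition 1 in \citet{urschel2017}.

\begin{prop}\label{local}
Suppose that, in the graph of $K_W$, every vertex of $W$ is within distance $r$ of some fixed $v\in W$. Then a kernel $K_W^*$ that is $D$-similar to $K_W$ can be computed from the moments of order at most 2 and at most $|W|^2$ moments of order at most $2r+1$.
\end{prop}
\begin{proof}
The moments of order at most 2 give the diagonal and the absolute values of the entries. Order $W$ by distance from $v$, and give each $i\ne v$ a parent, that is, a neighbor closer to $v$. Define $K^*_W$ by requiring the entry between each vertex and its parent to be positive.

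Suppose that all the signs between predecessors of $i$ are known. Split the predecessors adjacent to $i$ into the set $N_0$ of those $j$ for which the sign of $K^*_{ij}$ is known, and the set $N_1$ of the others. The parent of $i$ is in $N_0$. If $N_1\neq\emptyset$, take a shortest path from $N_0$ to $N_1$ among the predecessors of $i$. It has at most $2r-1$ edges, since one can go from the parent of $i$ through $v$. It has no chord and no interior vertex adjacent to $i$. Together with $i$, it therefore forms a chordless cycle $\gamma$, on a set $s$ of at most $2r+1$ vertices, and
\begin{equation}\label{cycle}
\det K_s=m_s+2(-1)^{|s|+1}\prod_{e\in\gamma}K^*_e.
\end{equation}
Here $m_s$ collects the permutations made of fixed points and transpositions, so it does not depend on the signs. Only one sign on $\gamma$ is unknown. By \eqref{cycle}, exactly one of its two values reproduces $\det K_s$. This moves one vertex from $N_1$ to $N_0$, and we repeat.
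\end{proof}

For $r=1$, the cycles can be taken to be the triangles through $v$, which gives the formulas of \citet{gl2025}. In general, we cut the graph into balls and combine their distributions. Put
\[
w_j=\lfloor r\,2^{-j/4}/7\rfloor,\qquad\rho_0=r,\qquad\rho_{j+1}=\rho_j-w_j\qquad(j\geq 0).
\]
All the radii $\rho_j$ are nonnegative, because $\sum_j2^{-j/4}<7$. Start with $V_1=V$ and, while $V_n$ is not empty, proceed as follows.

\begin{itemize}
\item Step 1: Let $\mathcal B(\rho)$ be the ball of radius $\rho$ around the smallest element of $V_n$, in the graph of $K_{V_n}$. Find the first $j\ge0$ such that $|\mathcal B(\rho_{j+1})|>d\,2^{-j-1}$.
\item Step 2: Put $A_n=\mathcal B(\rho_{j+1})$, $W_n=\mathcal B(\rho_j)$, $F_n=W_n\setminus A_n$ and $V_{n+1}=V_n\setminus A_n$. Compute $K^{(n)}=K^*_{W_n}$ by Proposition \ref{local}.
\end{itemize}

The sets $A_n$ partition $V$, and $F_n\subseteq V_{n+1}$. For regular $K$, the formula
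\begin{equation}\label{Q}
Q(x)=\prod_nP_K(x_{A_n}\mid x_{F_n})
=\prod_n\left|\frac{\det\big(K^{(n)}-J_{x_{W_n}}\big)}{\det\big(K^{(n)}_{F_n}-J_{x_{F_n}}\big)}\right|
\end{equation}
therefore defines a distribution, in which the blocks are drawn in decreasing order of $n$. With any fixed rule for breaking ties, $Q$ is a function of the moments of order at most $k$. It uses $O(d^3)$ of them, and can be evaluated and simulated in a polynomial number of operations.

\begin{prop}\label{global}
There is a universal $c>0$ such that $\TV(P_K,Q)\le32\,e^{-ck^2/d}$ for every regular kernel $K$.
\end{prop}
\begin{proof}
We have $P_K(x)=\prod_nP_K(x_{A_n}\mid x_{V_{n+1}})$. Replace these factors by those of \eqref{Q}, one at a time, in increasing order of $n$. When the $n$-th factor is replaced, $X_{V_{n+1}}$ still has its true distribution. Thus
\[
\TV(P_K,Q)\le\sum_n\beta_n,\qquad\beta_n=\beta(A_n,V_n\setminus W_n\mid F_n).
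\]
Let $\mu=r^2/(196\cdot1602\,d)$. It suffices to bound the distance by $32\cdot2^{-\mu}$, and we may assume $\mu\ge3$.

Let $j$ be the index selected at stage $n$. By its minimality, $1\le|W_n|\le d\,2^{-j}$. Hence $r2^{-j/4}\ge r/\sqrt d\ge7$, and $w_j\ge r2^{-j/4}/14$. The $w_j$ spheres that make up $F_n$ are layers between $A_n$ and $V_n\setminus W_n$. Their resistance satisfies
\[
R\ge\frac{w_j^2}{d\,2^{-j}}\ge1602\,\mu\,2^{j/2}\ge1602\,(\mu+j),
\]
where we used $2^{j/2}\ge1+j/3$. Proposition \ref{markov} and the inequality $|A_n|>d\,2^{-j-1}$ give
\[
\beta_n\le16\cdot2^{-\mu-j}\le32\cdot2^{-\mu}\,|A_n|/d.
\]
We conclude by summing over $n$.
\end{proof}

\subsection{Kernels that low order moments cannot separate}

On a simple cycle, changing one sign has an effect that is exponentially small in the length. Proposition \ref{markov} suggests making the cycle thick, so that its resistance is small.

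Let $L\ge3$ and $N\ge1$. Take disjoint layers $H_1,\dots,H_L$ of $2N$ items each. For each $t$, let $O_t$ be an orthogonal matrix with rows indexed by $H_t$ and columns $u_{t,1},\dots,u_{t,N},v_{t,1},\dots,v_{t,N}$. Extend these columns by zero outside $H_t$. Let $K^\pm$ be the orthogonal projection on the span of the orthonormal vectors
\begin{equation}\label{ring}
\frac{v_{t,i}+u_{t+1,i}}{\sqrt2}\quad(1\le t<L,\ 1\le i\le N),\qquad\text{and}\qquad\frac{v_{L,1}\pm u_{1,1}}{\sqrt2}.
\end{equation}
Only cyclically adjacent layers interact, and the two kernels differ only by the sign of the blocks between $H_L$ and $H_1$. A set $s$ with $|s|<L$ misses some layer $H_t$. Changing the signs of the rows and columns in the layers after $H_t$ then turns $K^+_s$ into $K^-_s$. Thus $K^+$ and $K^-$ have the same moments up to order $L-1$.

\begin{prop}\label{thick}
If $O_1,\dots,O_L$ are independent and Haar distributed, then
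\[
\E\,\TV(P_{K^+},P_{K^-})\ge\frac2\pi\Big(\frac N{N+3}\Big)^{L-1}\ge\frac2\pi\,e^{-3(L-1)/N}.
\]
In particular, this expectation exceeds $0.54$ when $N=20L$.
\end{prop}
\begin{proof}
See Appendix B, where the expectation is computed exactly.
\end{proof}

\begin{proof}[Proof of Proposition \ref{main}]
Two regular kernels with the same moments up to order $k$ lead to the same $Q$. The upper bound follows from Proposition \ref{global}.

For the lower bound, let $L=k+1$. Examples with fewer than $d$ items are completed by independent variables. If $2L\le d$, take $N=\lfloor d/(2L)\rfloor\ge d/(4L)$ in Proposition \ref{thick}, and note that $3k/N\le16k^2/d$. If $2L>d$, take a cycle of length $L$, with diagonal entries $1/2$ and entries $1/4$ on the edges, and change the sign of one edge. Each of the $2^L$ probabilities \eqref{pmf} changes by $4^{1-L}$. The distance is then $2^{-k}\ge e^{-16k^2/d}$.

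Finally, take $N=20L$ and a pair $K^\pm$ at distance at least $1/2$. Form the two block diagonal kernels with $n=\lfloor d/(40L^2)\rfloor$ copies of $K^+$ and of $K^-$, respectively. Their moments agree up to order $k$. In each block, some event has probabilities differing by at least $1/2$ under the two kernels. Hoeffding's inequality for its frequency gives $\delta(d,k)\ge1-2e^{-n/8}$, which tends to 1 when $k/\sqrt d\to0$.
\end{proof}

\section{Approximate identification in constrained DPP models}

The order $\sqrt d$ can be lowered when the model limits the growth of the graph. As before, $r=\lfloor(k-1)/2\rfloor$.

\begin{prop}\label{growth}
Suppose that $K$ is regular and that each ball of radius $r$ in its graph has at most $b$ vertices besides its center. Then the moments of order at most $k$ determine a distribution $Q$ of the form \eqref{Q} such that
\[
\TV(P_K,Q)\le16\,d\cdot2^{-r^2/(1602\,b)}.
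\]
\end{prop}
\begin{proof}
Take $A_n=\mathcal B(0)$ and $W_n=\mathcal B(r)$ at every stage. Each of the $d$ terms $\beta_n$ is bounded by Proposition \ref{markov}, with $R\ge r^2/b$.
\end{proof}

\begin{exm}
Suppose that $K_{ij}=0$ for $|i-j|>w$, as in a Toeplitz model with $w$ lags. We may take $b=2rw$, so that order $O(w\ln(d/\epsilon))$ gives accuracy $\epsilon$. Now use blocks of $w$ consecutive indices as layers. Proposition \ref{markov} shows that past and future are independent up to $\epsilon$, given $O(w^2\ln(1/\epsilon))$ intermediate variables.

For band kernels, the powers $w$ and $w^2$ are both optimal. Take the kernels \eqref{ring} with $N=20L$, slightly regularized and at distance at least $1/2$. Listing the layers as $H_1,H_L,H_2,H_{L-1},\dots$ gives bandwidth at most $w=6N$, and order $L-1=w/120-1$ does not separate the two kernels. Next, let $A$ and $C$ be the first and last layers of this list, and $B$ the union of the others. The two DPPs have the same marginals on $A\cup B$ and on $B\cup C$. By the triangle inequality, one of them has $\beta(A,C\mid B)\ge1/4$, although $|B|$ is of order $w^2$.
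\end{exm}

\begin{exm}
If the eigenvalues lie in $[\lambda,1-\lambda]$, an elementary argument is available. We have $2^dp_K(x)=f(1)$, where $f(z)=\det[I+z\diag(2x_i-1)(2K-I)]$. The moments of order at most $k$ determine the Taylor expansion of $\ln f$ up to degree $k$, and the remainder at $z=1$ is at most $d\,e^{-2\lambda k}/(2\lambda k)$. This bound deteriorates as $\lambda\to0$. It says nothing about low rank kernels or about projections, which are the DPPs with a fixed number of points. Proposition \ref{main} covers these cases.
\end{exm}

\section{Statistical inference}

\subsection{Estimation from approximate moments}

Sample moments are not exact, so we need a stable version of Proposition \ref{main}. It requires no lower bound on the nonzero entries of the kernel.

\begin{prop}\label{stable}
Let $3\le k\le d$, and let $K,\tilde K$ be kernels such that $|\det K_s-\det\tilde K_s|\le\eta$ whenever $|s|\le k$. Then
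\[
\TV(P_K,P_{\tilde K})\le64\,e^{-ck^2/d}+288\,d^2k^2\,\eta^{1/(2k)}.
\]
\end{prop}
\begin{proof}
See Appendix C.
\end{proof}

Consider $T$ independent observations from a DPP with kernel $K_0$, and let $\hat\pi_s$ be the sample mean of $\prod_{i\in s}X_i$. Let $\hat K_T$ minimize $\max_{|s|\le k}|\det K_s-\hat\pi_s|$ over all kernels.

\begin{coro}\label{estimator}
With probability at least $1-\alpha$,
\[
\TV(P_{\hat K_T},P_{K_0})\le64\,e^{-ck^2/d}+288\,d^2k^2\Big(\frac{2\ln(2d^k/\alpha)}T\Big)^{1/(4k)}.
\]
\end{coro}
\begin{proof}
There are at most $d^k$ nonempty sets of size at most $k$. By Hoeffding's inequality, with probability at least $1-\alpha$, the criterion at $K_0$ is at most $\eta/2$, where $\eta^2=2\ln(2d^k/\alpha)/T$. The same then holds at $\hat K_T$, and Proposition \ref{stable} applies.
\end{proof}

\subsection{The precision required}

For a fixed accuracy, Proposition \ref{stable} asks for $k=O(\sqrt d)$ and $\eta=d^{-O(\sqrt d)}$. The order of this exponent cannot be reduced, even if all moments are supplied.

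\begin{prop}\label{precision}
There is a universal $c'>0$ such that, for all large $d$, two kernels on $d$ items satisfy
\[
\TV(P_K,P_{\tilde K})\ge\tfrac12\qquad\text{and}\qquad\max_{s\subseteq V}|\det K_s-\det\tilde K_s|\le d^{-c'\sqrt d}.
\]
\end{prop}
\begin{proof}
See Appendix D.
\end{proof}

Hence, for fixed $\epsilon<1/4$, the largest additive error on the moments that always allows reconstruction up to $\epsilon$ is $d^{-\Theta(\sqrt d)}$.

\begin{rem}
A guarantee that uses only the $T^{-1/2}$ additive accuracy of the sample moments must therefore require $T=d^{\Omega(\sqrt d)}$ in the unconstrained model, and Corollary \ref{estimator} attains this order. This is not a lower bound for all estimators. A likelihood ratio test separates the two kernels of Proposition \ref{precision} with a bounded number of observations. See \citet{baraud2013} for estimators of the distribution that are built from tests.
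\end{rem}

\section{Comparison with the literature}

\subsection{Identification from principal minors}

The work on the principal minor assignment problem \citep{rising2015,urschel2017,aravind2026} aims at exact recovery, and may use minors of any order. The cycle example of \citet[Lemma 2]{urschel2017} bounds $\delta(d,k)$ from below by a quantity exponentially small in $k$. This leaves room for a logarithmic order to suffice, which Proposition \ref{thick} rules out. In the other direction, we know of no earlier upper bound on $\delta(d,k)$ that tends to zero for some $k=o(d)$.

\citet{urschel2017} also ask which signs can be learned from a sample that is too small for full recovery. Proposition \ref{main} gives a partial answer that holds on every graph. Suppose that two kernels differ only by signs, and have the same product along every cycle of length at most $k$. Then testing one against the other requires at least a constant times $e^{ck^2/d}$ observations.

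The scale $k^2/d$ also appears in approximate inclusion-exclusion \citep{linial1990,kahn1996}. These results hold for arbitrary binary variables, but concern a single probability such as $\mathbb P[X=0]$. They have no general analogue in total variation: the uniform distributions on even and on odd subsets are mutually singular, and share all their moments of order less than $d$. These two distributions are in fact DPPs with the nonsymmetric kernels $(I+\Pi^\pm)/2$, where $\Pi^\pm$ is the matrix of a $d$-cycle with one nonzero entry set to $\pm1$. Thus Proposition \ref{main} depends on the symmetry of the kernel.

\subsection{Conditional dependence}

\citet{sadeghi2019} study exact conditional independence in DPPs. The martingale property of conditional kernels, a form of which enters Lemma \ref{score} below, is known \citep{lyons2003,bufetov2021}.

The closest antecedents of Proposition \ref{markov} come from physics, where a DPP describes the measurement of free fermions. \citet{thouless1977} predicted that exponential localization sets in when the resistance of a disordered wire exceeds a constant. \citet{fidkowski2021} prove that $n$ free fermion modes are purified by about $n^2$ random measurements, using a quadratic decrease of an entropy proxy. Inequality \eqref{ohm} is of the same kind, but concerns an off-diagonal block of an arbitrary deterministic kernel. Passing from a small bound at one scale to exponential decay follows the pattern of the finite volume criteria of \citet{aizenman2001}. The second part of Lemma \ref{perturb} follows from Theorem 1 of \citet{bittel2024}, and we use their idea of differentiating along a path to handle complex perturbations.

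Finally, the sum $R$ is modeled on the resistance bound of \citet{nash1959}. The choice of radii in Section 3.1 is a region growing argument in the spirit of \citet{seymour1995}. The triangular reduction in Appendix B is a standard device for products of Gaussian matrices \citep{newman1986}.

\section{Concluding remarks}

Three is the right moment order when one variable is correlated with all the others. Without any condition on the symmetric kernel, the right order for a fixed accuracy in total variation is $\sqrt d$, and the right precision is $d^{-\Theta(\sqrt d)}$. The same argument shows that the memory of a band kernel is at most quadratic in its bandwidth.

We have not determined whether $\delta(d,\lfloor t\sqrt d\rfloor)$ has a limit for fixed $t$. The order needed for complex Hermitian kernels also remains open, since Proposition \ref{local} relies on the entries being real.

\appendix

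\section{Proof of Proposition \ref{markov}}

\subsection{Three lemmas}

Formula \eqref{pmf} defines $p_M(x)$ for every complex square matrix $M$. It is the determinant whose $i$-th row is that of $M$ if $x_i=1$, and that of $I-M$ otherwise. By multilinearity,
\begin{equation}\label{sums}
\sum_xp_M(x)=1,\qquad\sum_xx_i\,p_M(x)=M_{ii}.
\end{equation}
For a regular kernel $K$ on $n$ items and $X\sim P_K$, we call $G=(K-J_X)^{-1}$ the \emph{score matrix} of $K$. Indeed, the derivative of $p_M(X)$ at $M=K$ in the direction $\Delta$ is $p_K(X)\tr(G\Delta)$. Below, $U$ and $W$ are deterministic real matrices with $n$ rows.

\begin{lem}\label{score}
We have $\E[GK(I-K)G]=I$ and $\E\|U^\top GU\|_2^2\ge4\|U\|_2^4/n$.
\end{lem}
\begin{proof}
Differentiating \eqref{sums} gives $\E G=0$ and $\E[X_iG]=e_ie_i^\top$, where $(e_i)$ is the canonical basis. Hence $\E[|X|G]=I$ and $\E[J_XG]=\E[GJ_X]=-I$. Since $J_X^2=J_X$,
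\[
GK(I-K)G=(I+GJ_X)(G-I-J_XG)=G-I-J_XG-GJ_X,
\]
which proves the first claim.

Let $G_j$ be the score matrix of the first $j$ variables, padded with zeros, and let $G_0=0$. By block inversion,
\[
G_j-G_{j-1}=\frac{y_jy_j^\top}{q_j-1+X_j},\qquad q_j=\mathbb P[X_j=1\mid X_1,\dots,X_{j-1}],
\]
where the vector $y_j$ depends only on $X_1,\dots,X_{j-1}$. These increments have conditional mean zero. Thus $U^\top GU$ is a sum of symmetric martingale differences of rank at most one. For each of them, the squared Frobenius norm equals the squared trace. Therefore
\[
\E\|U^\top GU\|_2^2=\mathrm{Var}(\tr U^\top GU).
\]
Now $\mathrm{Cov}(\tr U^\top GU,|X|)=\|U\|_2^2$ and $\mathrm{Var}|X|=\tr K(I-K)\le n/4$. The Cauchy--Schwarz inequality gives the second claim.
\end{proof}

\begin{lem}\label{perturb}
For any kernel $K$ and any complex matrix $\Delta$,
\[
\sum_x|p_{K+\Delta}(x)|\le e^{4\|\Delta\|_1}.
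\]
If $K+\Delta$ is a kernel, then $\TV(P_K,P_{K+\Delta})\le2\|\Delta\|_1$.
\end{lem}
\begin{proof}
We work on the exterior algebra of $\mathbb C^n$, with its usual inner product. Let $\Lambda(\Sigma)$ be the operator induced by a matrix $\Sigma$, whose entries are minors of $\Sigma$. Let $a(u)$ be exterior multiplication by $u$, and $b(v)$ contraction with the linear form $v^\top$. Their operator norms are the Euclidean norms $\|u\|$ and $\|v\|$, and
\begin{gather*}
b(v)a(u)+a(u)b(v)=v^\top u,\\
\Lambda(\Sigma)a(u)=a(\Sigma u)\Lambda(\Sigma),\qquad b(v)\Lambda(\Sigma)=\Lambda(\Sigma)b(\Sigma^\top v).
\end{gather*}
The derivative of $\Lambda$ at $\Sigma$ in the direction $uv^\top$ is $a(u)\Lambda(\Sigma)b(v)$.

Put $\Sigma=(I-M)^{-1}-I$ and $\Phi(M)=\det(I-M)\Lambda(\Sigma)$. By Jacobi's formula for the minors of an inverse, $\Phi$ is a polynomial in $M$, and so is defined for all $M$. Its diagonal entries are the $p_M(x)$. If $M$ is a kernel, $\Phi(M)$ is positive semidefinite with trace one.

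Let $w=(I+\Sigma)^\top v$ and $Z=b(v)\Phi+\Phi\,b(v)=\Phi\,b(w)$. By the relations above, the derivative of $\Phi$ at $M$ in the direction $uv^\top$ is
\[
a\big((I+\Sigma)u\big)\,\Phi\,b(w)-(w^\top u)\,\Phi=a(u)Z-Za(u).
\]
With $Z$ written as $b(v)\Phi+\Phi\,b(v)$, the right hand side remains valid when $I-M$ is singular. Its trace norm is at most $4\|u\|\|v\|\|\Phi\|_1$. The singular value decomposition of $\Delta$ now gives
\[
\Big\|\frac d{dt}\Phi(K+t\Delta)\Big\|_1\le4\|\Delta\|_1\,\|\Phi(K+t\Delta)\|_1.
\]
The trace norm dominates the $\ell^1$ norm of the diagonal, so the first claim follows from Gronwall's lemma. For the second, every $K+t\Delta$ with $0\le t\le1$ is a kernel. The last factor then equals one, and we integrate.
\end{proof}

Let $\sigma_1(Y)\ge\sigma_2(Y)\ge\cdots$ be the singular values of $Y$, completed by zeros, and put $\tau_m(Y)=(\sum_{j>m}\sigma_j(Y)^2)^{1/2}$. In particular, $\tau_0(Y)=\|Y\|_2$.

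\begin{lem}\label{singular}
We have
\begin{align}
\E\,\tau_m(U^\top GW)&\le\frac{40}{\sqrt{m+1}}\,\|U\|_2\|W\|_2\qquad(m\ge0),\label{tail}\\
\E\|U^\top GW\|_1&\le66\sum_{m\ge0}\frac{\tau_m(U)\,\tau_m(W)}{m+1}.\label{nuclear}
\end{align}
\end{lem}
\begin{proof}
We first show that, for all $j\ge1$,
\begin{equation}\label{weak}
\big(\E\,\sigma_j(U^\top GW)^j\big)^{1/j}\le8e\,\|U\|_2\|W\|_2/j.
\end{equation}
By scaling, assume $\|U\|_2=\|W\|_2=1$. Let $F=[U\ W]$, so that $\|FF^\top\|_1=2$. The real symmetric matrix $H=F^\top GF$ contains $U^\top GW$ as a submatrix. For $z>0$, we have
\[
p_{K+\mathrm izFF^\top}(X)=p_K(X)\det(I+\mathrm izH),\qquad|\det(I+\mathrm izH)|\ge(z\,\sigma_j(H))^j.
\]
Lemma \ref{perturb} gives $\E(z\,\sigma_j(H))^j\le e^{8z}$. Taking $z=j/8$ proves \eqref{weak}.

For $j\ge2$, \eqref{weak} also bounds the $L^2$ norm of $\sigma_j$. Since $\sum_{j>m}j^{-2}\le2/(m+1)$, this proves \eqref{tail} for $m\ge1$. For $m=0$, use $\tau_0\le\sigma_1+\tau_1$ and $8e(1+\sqrt{\pi^2/6-1})<40$.

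Let $U_m,W_m$ be obtained by removing the $m$ leading singular components of $U,W$. Then $U^\top GW-U_m^\top GW_m$ has rank at most $2m$, so
\[
\E\,\sigma_{3m+1}(U^\top GW)\le\E\,\sigma_{m+1}(U_m^\top GW_m)\le8e\,\frac{\tau_m(U)\tau_m(W)}{m+1}.
\]
As $\|Y\|_1\le3\sum_{m\ge0}\sigma_{3m+1}(Y)$ and $24e<66$, we obtain \eqref{nuclear}.
\end{proof}

\subsection{Propagation through the layers}

If a layer is empty, then $\beta=0$, by independence of the two sides. Assume that none is. For $0\le a<b\le r+1$, let $Y_{ab}$ be the $(B_a,B_b)$ block of the kernel conditioned on the layers strictly between $a$ and $b$. It is a function of the variables in these layers. Put $R_{ab}=\sum_{a<t<b}1/|B_t|$.

Let $a<b<c$, and let $\bar K$ be the kernel conditioned on all layers strictly between $a$ and $c$, except $B_b$. The two groups of conditioning layers do not interact, so the inverse in \eqref{schur} is block diagonal. It follows that
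\[
\bar K_{B_a,B_b}=Y_{ab},\qquad\bar K_{B_b,B_c}=Y_{bc},\qquad\bar K_{B_a,B_c}=0.
\]
Conditioning further on $B_b$ gives
\begin{equation}\label{compose}
Y_{ac}=-Y_{ab}\,G\,Y_{bc}.
\end{equation}
Given the two groups, $Y_{ab}$ and $Y_{bc}$ are fixed and $G$ is the score matrix of the regular kernel $\bar K_{B_b}$, so the lemmas apply conditionally. Moreover, $Y_{ab}$ and $Y_{bc}$ are independent, because the two groups are.

\paragraph{Step 1: resistances add.} Take $c=b+1$, and write $Y=Y_{ab}$, $Z=Y_{b,b+1}$. The $B_b$ block of $\bar K-\bar K^2$ is positive semidefinite. Hence
\[
ZZ^\top\preceq\bar K_{B_b}(I-\bar K_{B_b})-Y^\top Y.
\]
By Lemma \ref{score}, with $\E_G$ denoting the conditional expectation over $X_{B_b}$,
\[
\E_G\|YGZ\|_2^2\le\|Y\|_2^2-\E_G\|YGY^\top\|_2^2\le\|Y\|_2^2-\frac{4\|Y\|_2^4}{|B_b|}.
\]
For fixed $a$, put $g_b=\E\|Y_{ab}\|_2^2$. Jensen's inequality gives
\begin{equation}\label{ohm}
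g_{b+1}\le g_b-4g_b^2/|B_b|.
\end{equation}
Thus $1/g_{b+1}\ge1/g_b+4/|B_b|$ as long as $g_{b+1}>0$, and therefore $\E\|Y_{ab}\|_2^2\le1/(4R_{ab})$.

\paragraph{Step 2: exponential decay.} Put $h_{ab}=40\,\E\|Y_{ab}\|_2$. By Step 1, $h_{ab}\le1/2$ when $R_{ab}\ge1600$. By \eqref{compose}, \eqref{tail} and independence,
\begin{equation}\label{submult}
\E\,\tau_m(Y_{ac})\le\frac{h_{ab}\,h_{bc}}{40\sqrt{m+1}},\qquad\text{and in particular}\qquad h_{ac}\le h_{ab}\,h_{bc}.
\end{equation}
Let $\nu=\lfloor R/1602\rfloor$. The proposition is trivial if $\nu\le3$, so assume $\nu\ge4$. There are indices $0=t_0<\dots<t_\nu=r+1$ such that $R_{t_{i-1}t_i}\ge1600$ for every $i$. Indeed, choose $t_1,\dots,t_{\nu-1}$ successively, each as small as possible. Since a layer contributes at most 1 to $R$, each segment, together with its right endpoint, uses at most 1602.

Merge these $\nu$ segments into four consecutive nonempty groups, with endpoints $0=a_0<\dots<a_4=r+1$. By \eqref{submult}, $\prod_{i=1}^4h_{a_{i-1}a_i}\le2^{-\nu}$.

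\paragraph{Step 3: the trace norm.} Apply \eqref{nuclear} to the factorization \eqref{compose} at $a_2$. Then use independence, and apply \eqref{submult} at $a_1$ and $a_3$:
\[
\E\|Y_{0,r+1}\|_1\le66\sum_{m\ge0}\frac{\E\,\tau_m(Y_{a_0a_2})\ \E\,\tau_m(Y_{a_2a_4})}{m+1}
\le\frac{66}{1600}\cdot\frac{\pi^2}6\,2^{-\nu}\le\frac{2^{-\nu}}4.
\]
Given $X_B$, the product of the laws of $X_A$ and $X_C$ is the DPP obtained by deleting the two off-diagonal blocks of $K^B_{A\cup C}$. This perturbation has trace norm $2\|Y_{0,r+1}\|_1$. By Lemma \ref{perturb},
\[
\beta(A,C\mid B)\le4\,\E\|Y_{0,r+1}\|_1\le2^{-\nu}\le16\cdot2^{-R/1602}.
\]
The inequality $R\ge r^2/|B|$ follows from the Cauchy--Schwarz inequality. \qed

\section{Proof of Proposition \ref{thick}}

Both processes have exactly $n=N(L-1)+1$ points. For $|s|=n$, take the rows $s$ of the matrix with columns \eqref{ring}. Let $a_s$ and $b_s$ be its determinants when the last column is replaced by $v_{L,1}$ and by $u_{1,1}$, respectively. The probability of $s$ under $K^\pm$ is $(a_s\pm b_s)^2/2$. Hence
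\[
\TV(P_{K^+},P_{K^-})=\sum_{|s|=n}|a_sb_s|.
\]

\paragraph{Reduction to Gaussian matrices.} Fix the counts $m_t=|s\cap H_t|$. A standard Gaussian $m_t\times2N$ matrix is distributed as $\Gamma_t$ times $m_t$ rows of $O_t$, where $\Gamma_t$ is triangular, independent of $O_t$, and satisfies $\E(\det\Gamma_t)^2=(2N)!/(2N-m_t)!$. Substituting these Gaussian rows multiplies both determinants by $\det\Gamma_t$. There are $\prod_t\binom{2N}{m_t}$ sets with the given counts. Taking out the factors $1/\sqrt2$, we get
\begin{equation}\label{gauss}
\E\,\TV(P_{K^+},P_{K^-})=2^{-N(L-1)}\sum_{\substack{m_1+\dots+m_L=n\\0\le m_t\le2N}}\frac{\E|\tilde a\,\tilde b|}{m_1!\cdots m_L!}.
\end{equation}
The determinants $\tilde a$ and $\tilde b$ have $m_t$ rows in layer $t$. They share, for each $t<L$, a group of $N$ columns supported on layers $t$ and $t+1$. Each has one special column, supported on layer $L$ for $\tilde a$ and on layer 1 for $\tilde b$. All the entries on these supports are independent standard Gaussian variables.

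\paragraph{Elimination of the layers.} We claim that, after layers $1,\dots,t-1$ have been eliminated, the remaining determinants have the same description on layers $t,\dots,L$, with two changes. The special column of $\tilde b$ is supported on layer $t$, and there are $n_{t-1}$ additional common Gaussian columns supported on layer $t$. This holds for $t=1$, with $n_0=0$.

Let $t<L$ and $q=m_t-n_{t-1}$. If $q<1$ then $\tilde b=0$, and if $q>N$ then $\tilde a=0$. Assume $1\le q\le N$. Write $\chi_j$ for the norm of a standard Gaussian vector of dimension $j$, and $\mu_j=\E\chi_j$, with $\mu_0=0$.

$i)$ Apply an orthogonal transformation to the rows of layer $t$, so that the $n_{t-1}$ additional columns, followed by the special column of $\tilde b$, become upper triangular. Expanding along the additional columns contributes a factor $\chi_{m_t}^2\cdots\chi_{q+1}^2$ to $|\tilde a\tilde b|$, with mean $m_t!/q!$. It leaves $q$ rows in layer $t$. The special column contributes $\chi_q$, and removes one of these rows from $\tilde b$ only.

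$ii)$ Apply an orthogonal transformation to the $N$ columns of group $t$, so that the $q-1$ common rows, followed by the row that remains only in $\tilde a$, become lower triangular. The common rows contribute $\chi_N^2\cdots\chi_{N-q+2}^2$, with mean $N!/(N+1-q)!$. They leave $N+1-q$ columns of the group. The last row contributes $\chi_{N+1-q}$, and removes one of these columns from $\tilde a$ only. This column becomes the special column of $\tilde b$, and $n_t=N-q$.

Each transformation depends only on the entries that it triangularizes. By orthogonal invariance, all the $\chi$ factors are independent, and the remaining entries are again independent standard Gaussian variables, independent of these factors. This proves the claim for $t+1$.

In the last layer, $m_L=n_{L-1}+1$. The common columns contribute a factor with mean $m_L!$, and the two special columns a factor with mean $\mu_1^2=2/\pi$.

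The counts that contribute to \eqref{gauss} correspond one-to-one to the sequences of values of $q$ in $\{1,\dots,N\}^{L-1}$, the constraint $m_t\le2N$ being automatic. Therefore
\[
\E\,\TV(P_{K^+},P_{K^-})=\frac2\pi\,\theta^{L-1},\qquad
\theta=\frac{2^{-N}}{N+1}\sum_{q=0}^{N+1}\binom{N+1}q\mu_q\,\mu_{N+1-q}.
\]

\paragraph{A lower bound on $\theta$.} Let $g$ be a standard Gaussian vector in $\mathbb R^{N+1}$, and attach independent uniform signs $\varepsilon_i$ to its coordinates. Let $g_+$ and $g_-$ be the two resulting subvectors, and let $\xi=\sum_i\varepsilon_ig_i^2/\|g\|^2$. Then $2\|g_+\|\|g_-\|=\|g\|^2\sqrt{1-\xi^2}$, and $\xi$ is independent of $\|g\|$. Hence
\[
\theta=\frac{2\,\E\|g_+\|\|g_-\|}{N+1}=\E\sqrt{1-\xi^2}\ge1-\E\xi^2=1-\frac3{N+3},
\]
because $\E[g_i^4/\|g\|^4]=3/((N+1)(N+3))$. Finally, $N/(N+3)\ge e^{-3/N}$. \qed

\section{Proof of Proposition \ref{stable}}

We may assume $\eta\le1$. Let $M$ be the symmetric matrix with the absolute values of $K$ and the signs of $\tilde K$, a zero being counted as positive. The moments of order at most 2 give $|K_{ii}-\tilde K_{ii}|\le\eta$ and $|K_{ij}^2-\tilde K_{ij}^2|\le3\eta$. So the entries of $M-\tilde K$ are at most $2\sqrt\eta$ in absolute value. The rows of $M$ and $\tilde K$ have norm at most one. Replacing them one at a time and using Hadamard's inequality, we get
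\begin{equation}\label{KM}
|\det K_s-\det M_s|\le\eta+2k^{3/2}\sqrt\eta\le3k^2\sqrt\eta,\qquad|s|\le k.
\end{equation}
Call a cycle of the graph of $K$ \emph{discordant} if the products of $K$ and of $M$ along it have opposite signs. Put $\kappa=18k^2$ and $\zeta=\kappa\,\eta^{1/(2k)}$.

\paragraph{Step 1: every discordant cycle of length at most $k$ has an edge with $|K_e|\le\zeta$.} Define the weight of a cycle as the product of $|K_e|/\kappa$ over its edges. Among the discordant simple cycles of length at most $k$, if there are any, let $\gamma$ have the largest weight. Let $s$ be its vertex set and $\Pi=\prod_{e\in\gamma}|K_e|$.

A chord $e$ splits $\gamma$ into two paths. One of them forms a discordant cycle with $e$, and the other, $\gamma_e$, does not. Comparing the weight of that discordant cycle with the weight of $\gamma$ gives
\begin{equation}\label{chord}
|K_e|\le\kappa^{-t(e)}\prod_{f\in\gamma_e}|K_f|,
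\end{equation}
where $t(e)\ge1$ is the number of edges of $\gamma_e$ minus one.

The difference $\det K_s-\det M_s$ is twice the sum of those permutation terms of $\det K_s$ whose sign changes. The two rotations along $\gamma$ have equal terms, and contribute $\pm4\Pi$. Any other permutation whose term changes sign uses at least one oriented chord. Let $t\ge1$ be the sum of $t(e)$ over its oriented chords, and replace each of them by the path $\gamma_e$. This yields a union of closed walks on $\gamma$ whose product still changes sign. Modulo 2, its edge set is either empty or $\gamma$, and the sign change excludes the first case. Hence every edge of $\gamma$ is used an odd number of times. By \eqref{chord}, and since all entries are bounded by one, the term is at most $\kappa^{-t}\Pi$ in absolute value.

For a given $t$, there are at most $k^{2t}$ possible sets of oriented chords. Their replacement paths cover at most $2t$ edges of $\gamma$. The permutation uses each covered edge 0, 1 or 2 times, and each other edge of $\gamma$ exactly once, which leaves at most $9^t$ choices. These data determine the permutation, because each of its cycles of length at least 3 contains an oriented chord. Therefore
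\[
|\det K_s-\det M_s|\ge4\Pi-2\Pi\sum_{t\ge1}(9k^2/\kappa)^t=2\Pi.
\]
By \eqref{KM}, the weight of $\gamma$ is at most $\Pi/\kappa\le\sqrt\eta$. The same bound holds for every discordant simple cycle of length at most $k$. One of its edges thus has $|K_e|/\kappa\le\eta^{1/(2k)}$.

\paragraph{Step 2: reduction to exact moments.} Let $K^\circ$ and $M^\circ$ be obtained from $K$ and $M$ by deleting the off-diagonal entries of absolute value at most $\zeta$. No discordant cycle of length at most $k$ remains. So $K^\circ$ and $M^\circ$ have the same principal minors up to order $k$. Their entries are within $2\zeta$ of those of $K$ and $\tilde K$, respectively, and the operator norms of these differences are at most $\omega=2d\zeta$.

It follows that $(K^\circ+\omega I)/(1+2\omega)$ and $(M^\circ+\omega I)/(1+2\omega)$ are kernels with the same moments up to order $k$. They are within $2\omega$ of $K$ and $\tilde K$ in operator norm, hence within $2d\omega$ in trace norm. Lemma \ref{perturb} gives
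\[
\TV(P_K,P_{\tilde K})\le\delta(d,k)+8d\omega=\delta(d,k)+288\,d^2k^2\eta^{1/(2k)},
\]
and Proposition \ref{main} completes the proof. \qed

\section{Proof of Proposition \ref{precision}}

Take the kernels \eqref{ring} with $L=\lfloor\sqrt{d/40}\rfloor$, $N=20L$ and Haar distributed $O_t$. Completing them with independent variables changes neither their distance nor the largest difference between their moments.

An entry between two adjacent layers is half the inner product of a uniform unit vector of $\mathbb R^{2N}$ with an independent vector of norm at most one. Such an inner product exceeds $x$ in absolute value with probability at most $2e^{-Nx^2}$. By a union bound, with probability tending to one, all entries between distinct layers are at most $N^{-3/8}/2$ in absolute value. By Proposition \ref{thick}, for large $d$ we can fix a realization that has this property and satisfies $\TV(P_{K^+},P_{K^-})\ge1/2$.

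The diagonal entries of $K^\pm$ are at most $1/2$. Since $K^\pm$ are projections, so are the squared norms of their rows. If $|s|\ge LN^{1/4}/4$, Hadamard's inequality shows that both minors lie between 0 and $2^{-LN^{1/4}/4}$.

Suppose now that $|s|<LN^{1/4}/4$. Call a layer \emph{light} if it contains at most $N^{1/4}$ elements of $s$. The number $\ell$ of light layers is at least $3L/4$. In $K^+_s$, multiply the block $(t-1,t)$ by $z_t$ and the block $(t,t-1)$ by $1/z_t$, the indices being cyclic. By a diagonal similarity, the determinant depends only on $z=z_1\cdots z_L$. It is a Laurent polynomial $f(z)=\sum_jf_jz^j$, with $f(\pm1)=\det K_s^\pm$. Transposition shows that $f(z)=f(1/z)$.

Choose $|z_t|=N^{1/4}$ if layer $t$ is light, and $|z_t|=1$ otherwise. The squared norm of a row increases by at most
\[
N^{1/2}\cdot N^{1/4}\cdot N^{-3/4}/4=1/4.
\]
By Hadamard's inequality, $|f|\le1$ on the circle of radius $\varrho=N^{\ell/4}$. Cauchy's estimate and the symmetry of $f$ give $|f_j|\le\varrho^{-|j|}$. Hence
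\[
|\det K^+_s-\det K^-_s|\le2\sum_{j\text{ odd}}|f_j|\le8/\varrho\le8\,N^{-3L/16}.
\]
Since $L$ and $N$ are of order $\sqrt d$, the bounds obtained in the two cases are at most $d^{-c'\sqrt d}$ for large $d$. \qed

\end{document}
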